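\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\K}{\m{K}}
\newcommand{\Kb}{\overline{\K}}
\newcommand{\Ks}{\K_\sigma}
\newcommand{\D}{\m{D}}
\newcommand{\Hm}{\m{H}}
\newcommand{\V}{\m{V}}
\newcommand{\M}{\m{M}}
\newcommand{\x}{\m{x}}
\newcommand{\bv}{\m{v}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
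\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}\,#1\,\mathclose{|\!|\!|}}
\newcommand{\emax}{\norm{\eta}_\infty}
\newcommand{\signSGD}{\textsc{signSGD}\xspace}
\newcommand{\signHSGD}{\textsc{signHSGD}\xspace}
\newcommand{\signODE}{\textsc{signODE}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Risk curves of signSGD in high dimensions:\\
a short proof by linear delocalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Marshall, Agarwala and Paquette showed that the risk of one-pass \signSGD on Gaussian linear regression follows an SDE and an ODE when the dimension $d$ is large. We give a short, self-contained proof. The main observation is that the nonlinear part of the mean update has Euclidean norm at most a constant times the largest coordinate of the preconditioned gradient. Delocalization of the iterates then follows from a linear Gronwall inequality, with no stopping times, nets or smoothing. The argument also improves the error from $d^{-1/6+o(1)}$ to $d^{-1/2}$, removes two of the three hypotheses on the covariance, and needs no smoothness of the noise density. For time-varying learning rates we identify a discretization term missing from the original statement, and show that it cannot be omitted.
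\end{abstract}

\section{Introduction}

\signSGD replaces each coordinate of a stochastic gradient by its sign \citep{bernstein}. It is studied as an optimizer in its own right and as a tractable stand-in for \textsc{Adam} \citep{balles}. For linear regression in high dimensions, \citet{xiao} found its exact risk curves: the risk stays close to that of a diffusion, \signHSGD, and to the solution of a system of ordinary differential equations, \signODE. Their comparison of \signSGD with SGD rests on this theorem.

The proof has to deal with the discontinuity of the sign function. The mean update is close to the drift of \signHSGD only when the gradient is \emph{delocalized}, meaning that all its coordinates are small, and one must show that this property persists during training. One must also control martingales built from signs of correlated Gaussians. The original argument takes fifteen lemmas and three corollaries, followed by a separate comparison of the SDE with the ODE.

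We show that both difficulties can be settled by second-moment computations and a classical martingale inequality. Our contributions are as follows.
\begin{itemize}
\item We prove both parts of the main theorem of \citet{xiao} from five short lemmas, using no result of that paper (Appendix~\ref{app:main}). Section~\ref{sec:compare} explains where the savings come from.
\item We weaken the hypotheses (Section~\ref{sec:setup}) and obtain an error of order $d^{-1/2}$ in every $L^p$ (Section~\ref{sec:main}).
\item We correct one point of the statement. The original theorem is proved for constant learning rates but stated for all bounded continuous schedules, and its rate is false in that generality (Appendix~\ref{app:counter}). We treat all bounded schedules, with an explicit discretization term. The original bound follows for constant, monotone and $\frac16$-H\"older schedules.
\end{itemize}

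In related work, \citet{compagnoni} derive SDEs for \signSGD in the weak-approximation regime, and \citet{kim} and \citet{wang} use ODE and SDE descriptions to obtain scaling laws for power-law spectra. We know of no other proof of the pathwise bounds of \citet{xiao}.

\section{Problem Setup}\label{sec:setup}

We follow the notation of \citet{xiao}. As in their main theorem, the batch size is one. With $\sigma$ the entrywise sign, \signSGD on the squared loss is the recursion
\begin{equation}\label{eq:update}
\bth_{k+1}=\bth_k-\frac{\eta(k/d)}{d}\,
\sigma\big((\inner{\x_{k+1}}{\bth_k}-y_{k+1})\,\x_{k+1}\big),
\qquad \bth_0\in\R^d .
\end{equation}
Unmarked norms are Euclidean or operator norms. Each assumption below follows from the one with the same number in \citet{xiao}, where the independence conditions are implicit.

\begin{assumption}\label{a:data}
The targets are $y_k=\inner{\x_k}{\bth_*}+\epsilon_k$. The pairs $(\x_k,\epsilon_k)$ are i.i.d.\ copies of $(\x,\epsilon)$, independent of $(\bth_0,\bth_*)$, and $\x\sim N(0,\K)$ is independent of $\epsilon$.
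\end{assumption}

\begin{definition}
The risk is $\Ri(\bth)=\frac12(\bth-\bth_*)\tp\K(\bth-\bth_*)$. We also set
\[
\D=\sqrt{\operatorname{diag}(\K)},\qquad \Kb=\D^{-1}\K,\qquad
\Ks=\tfrac{\pi}{2}\,\E[\sigma(\x)\sigma(\x)\tp].
\]
\end{definition}

\begin{assumption}\label{a:noise}
There is $L\ge1$ such that $\prob(|\epsilon|\le r)\le Lr$ for all $r\ge0$.
\end{assumption}

The original hypothesis is a $C^2$ density on some interval $(-a_0,a_0)$. Such a density is bounded on $[-a_0/2,a_0/2]$, which gives Assumption~\ref{a:noise} for $r\le a_0/2$. For larger $r$ it is enough to take $L\ge2/a_0$.

\begin{assumption}\label{a:K}
The spectrum of $\K$ lies in $[1/\kappa,\kappa]$, where $\kappa\ge1$ does not depend on $d$.
\end{assumption}

\citet{xiao} also assume a bound on $\norm{\Ks}$ and a bound on the off-diagonal entries of the resolvent of $\Kb$. The first is automatic, by \eqref{eq:Ks} below, and we do not need the second.

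\begin{assumption}\label{a:lr}
The schedule $t\mapsto\eta_t=\eta(t)$ is nonnegative, bounded and measurable.
\end{assumption}

\begin{assumption}\label{a:init}
Let $\m{R}(z)_i\tp$ be the $i$-th row of $\m{R}(z)=(\Kb-z\m{I})^{-1}$. There are absolute constants $c_0,C_0>0$ such that, for all $i\le d$, $|z|=2\norm{\Kb}$ and $r>0$,
\[
\prob\big(|\m{R}(z)_i\tp(\bth_0-\bth_*)|\ge r\big)
\le C_0\exp\big(-c_0r^2d/\norm{\m{R}(z)_i}^2\big).
\]
\end{assumption}

This is the original assumption, on the circle where it is used. For a time horizon $T\ge1$ we put
\begin{equation}
\tau=L\emax T,\qquad
\omega=\int_0^T\big|\eta(t)-\eta(\lfloor td\rfloor/d)\big|\dif t .
\end{equation}
Throughout, $C$ depends only on $\kappa$, and $C_p$ depends only on $p,\kappa,c_0,C_0$. Both may change from line to line.

\section{\signHSGD and \signODE}\label{sec:main}

The noise enters the limit through the functions
\[
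\varphi(R)=\frac2\pi\,\E\exp\Big(-\frac{\epsilon^2}{4R}\Big),\qquad
\alpha(R)=\frac{\varphi(R)}{\sqrt{2R}},\qquad R>0 .
\]
We set $\alpha(0)=0$; this value does not affect the equations below.

\begin{definition}[\signHSGD, \citealp{xiao}]
Let $\m{B}$ be a standard Brownian motion in $\R^d$, independent of $(\bth_0,\bth_*)$. Then $\bTh$ is the solution of
\begin{equation}\label{eq:sde}
\dif\bTh_t=-\eta_t\,\alpha(\Ri(\bTh_t))\,\Kb(\bTh_t-\bth_*)\dif t
+\eta_t\sqrt{\frac{2\Ks}{\pi d}}\dif\m{B}_t,\qquad \bTh_0=\bth_0 .
\end{equation}
\end{definition}

\begin{theorem}[Main Theorem, part 1]\label{thm:one}
Under Assumptions~\ref{a:data}--\ref{a:init}, for all $p\ge2$ and $T\ge1$,
\[
\Big\|\sup_{t\le T}\big|\Ri(\bth_{\lfloor td\rfloor})-\Ri(\bTh_t)\big|\Big\|_{L^p}
\le C_pe^{C\tau}\big(d^{-1/2}+L\omega\big).
\]
\end{theorem}

We obtain this by comparing both risks with the same curve. Take an orthonormal eigenbasis $(\m{o}_i)$ of $\D^{-1/2}\K\D^{-1/2}$, with eigenvalues $\lambda_i>0$, and let $\m{u}_i=\D^{-1/2}\m{o}_i$ and $\m{w}_i=\D^{1/2}\m{o}_i$. Then
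\begin{equation}\label{eq:spectral}
\Kb^{\,n}=\sum_i\lambda_i^n\,\m{u}_i\m{w}_i\tp\quad(n\ge0),
\qquad \K\m{u}_i=\lambda_i\m{w}_i .
\end{equation}
The \signODE of \citet{xiao} is $R_t=\sum_{i=1}^d r_i(t)$, where
\begin{equation}\label{eq:ode}
\frac{\mathrm{d}r_i}{\mathrm{d}t}=-2\eta_t\alpha(R_t)\lambda_ir_i
+\eta_t^2\,\frac{\m{w}_i\tp\Ks\K\m{u}_i}{\pi d},
\qquad
r_i(0)=\tfrac12\inner{\bth_0-\bth_*}{\K\m{u}_i}\inner{\m{w}_i}{\bth_0-\bth_*}.
\end{equation}
Summing over indices with a common eigenvalue shows that any other biorthogonal choice of eigenvectors gives the same $R_t$. Both \eqref{eq:sde} and \eqref{eq:ode}, read in integral form, have unique global solutions (Remark~\ref{rem:wellposed}).

\begin{theorem}[Main Theorem, part 2]\label{thm:two}
Under Assumptions~\ref{a:data}--\ref{a:init}, for all $p\ge2$ and $T\ge1$,
\begin{align*}
\Big\|\sup_{t\le T}\big|\Ri(\bth_{\lfloor td\rfloor})-R_t\big|\Big\|_{L^p}
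&\le C_pe^{C\tau}\big(d^{-1/2}+L\omega\big),\\
\Big\|\sup_{t\le T}\big|\Ri(\bTh_t)-R_t\big|\Big\|_{L^p}
&\le C_pe^{C\tau}d^{-1/2}.
\end{align*}
\end{theorem}

Markov's inequality turns these estimates into Theorems~1 and~2 of \citet{xiao}, with the same dependence on $T$ and $\emax$.

\begin{corollary}\label{cor:original}
Suppose in addition that $\omega\le\beta\emax Td^{-1/6}$. For all $p>0$, $\delta>1/3$ and $T\ge1$, with probability at least $1-C_p(1+\beta)^pd^{p(1/3-\delta)}$, both
\[
\sup_{t\le T}|\Ri(\bth_{\lfloor td\rfloor})-\Ri(\bTh_t)|
\qquad\text{and}\qquad
\sup_{t\le T}|\Ri(\bth_{\lfloor td\rfloor})-R_t|
\]
are at most $Td^{\delta-1/2}\norm{\K}\exp(CL\emax T)$. If $\omega=0$, this holds for every $\delta>0$ with probability at least $1-C_pd^{-p\delta}$.
\end{corollary}

\begin{remark}
Constant schedules have $\omega=0$. Monotone schedules have $\omega\le\emax/d$, and $\frac16$-H\"older schedules with constant $\beta\emax$ also satisfy the hypothesis. For an arbitrary bounded schedule, the case $\omega=0$ applies once \eqref{eq:sde} and \eqref{eq:ode} are run with the rates $\eta(\lfloor td\rfloor/d)$ that the algorithm actually uses. Continuity alone gives $\omega\to0$, and hence convergence, but no polynomial rate (Appendix~\ref{app:counter}).
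\end{remark}

\section{Comparing with the original proof}\label{sec:compare}

We keep the overall plan of \citet{xiao}: linearize the mean update, prove delocalization, and apply Gronwall's inequality to a closed family of quadratics. The last step comes from the analysis of SGD by \citet{cwp} and \citet{cwpps}. Three changes make the proof short.

\paragraph{Linear delocalization.}
Let $\bv=\bth-\bth_*$, and let $\m{e}(\bv)$ be the error made in linearizing the mean update. Its $i$-th coordinate is cubic in $(\Kb\bv)_i$. The original proof bounds its norm by $\sqrt d$ times the cube of a sup-norm. This gives a nonlinear recursion, which is closed by a bootstrap with several stopping times and a net of resolvents (their Lemmas~2 and~3). We use instead that the correlations between the coordinates of $\x$ and $\inner{\x}{\bv}$ have a bounded sum of squares. This yields
\[
\norm{\m{e}(\bv)}\le CL\norm{\Kb\bv}_\infty\qquad\text{for every }\bv ,
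\]
so the recursion is linear and holds on the whole space. The linearization itself is the first term of a Hermite expansion, as in the classical theorem of \citet{bussgang}. Gronwall's inequality is also used to propagate delocalization by \citet{gheissari}, for SGD with smooth losses and non-Gaussian data.

\paragraph{Second moments of the signs.}
The original proof estimates high moments of $\inner{\m{a}}{\sigma(\x)}$ by mollification and Gaussian interpolation, and inserts them into a truncated Azuma inequality (their Lemmas~13--15). This step loses a factor $d^{1/3}$ and is where the off-diagonal resolvent bound enters. We apply the Burkholder--Rosenthal inequality, which needs only the covariance of $\sigma(\x)$ and the trivial bound $\norm{\sigma(\x)}\le\sqrt d$. We bound the covariance by the Schur product argument known from Gaussian copulas and Kendall's tau \citep{elkaroui,wegkamp}. The vector $\sigma(\x)$ is in fact subgaussian (\citealp[Lemma~4.5]{barber}; see also \citealp{zou}), but we do not use this.

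\paragraph{A single comparison.}
We compare \signSGD and \signHSGD with the ODE in one argument. The test functions are $\bv\tp\K\Kb^{\,n}\bv$ for $n\ge0$, analogues of the higher-order order parameters of \citet{yoshida}. With geometric weights their errors can simply be summed, so no net is needed. The ODE is globally Lipschitz, so the processes need not be stopped.

\section{Discussion}

The proof uses the Gaussian law of the data only through the joint law of two linear forms, and the noise only through Assumption~\ref{a:noise}. It does rely on the lower bound on the spectrum of $\K$, so it does not reach the power-law models of \citet{kim} and \citet{wang}. As in the original theorem, the bound grows exponentially in $T$.

The extension to general quadratic statistics takes a few more lines (Appendix~\ref{app:quad}). We do not treat minibatches, or the stopped variant that \citet{xiao} give for arbitrary noise.

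\appendix

\section*{Overview of supplementary material}

Appendix~\ref{app:main} contains the complete proof of Theorems~\ref{thm:one} and~\ref{thm:two} and Corollary~\ref{cor:original}. We compute the mean update in Appendix~\ref{app:drift}, prove delocalization in Appendix~\ref{app:deloc}, and conclude in Appendix~\ref{app:conv}. One martingale estimate is postponed to Appendix~\ref{app:mart}.

The other two appendices are not needed for that proof. Appendix~\ref{app:quad} treats general quadratics, and Appendix~\ref{app:counter} gives the counterexample for continuous schedules.

\section{Proof of Main Theorem}\label{app:main}

We work in the centered variable $\bv=\bth-\bth_*$ and write $\Ri(\bv)=\frac12\bv\tp\K\bv$. For a real process $X$ we write
\[
\tn{X_t}_p=\Big\|\sup_{t\le T}|X_t|\Big\|_{L^p},\qquad p\ge2 .
\]
Since $L,T\ge1$, we have $\emax\le\emax\sqrt T\le\tau$. Powers of $\tau$ will be absorbed into $e^{C\tau}$.

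\subsection{The mean update}\label{app:drift}

Let $Z$ be a standard Gaussian, and put $F(y)=\E[\sigma(y-\epsilon)-\sigma(-\epsilon)]$. The two signs agree when $|\epsilon|>|y|$, and $\E[Z\sigma(Z-c)]=\sqrt{2/\pi}\,e^{-c^2/2}$ for every real $c$. Hence
\begin{equation}\label{eq:F}
|F(y)|\le2L|y|,\qquad
\varphi(R)=\sqrt{2/\pi}\;\E\big[ZF(\sqrt{2R}\,Z)\big].
\end{equation}

\begin{lemma}\label{lem:alpha}
We have $0\le\alpha\le2L$, and $|R\alpha'(R)|\le3L$ for $R>0$. Moreover,
\[
|\alpha(R)-\alpha(S)|\,S\le7L|R-S|\qquad\text{for all }R,S\ge0 .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:F}. Let $Y=\epsilon^2/(4R)$. Since $|Y-\frac12|\le e^{Y/2}$,
\[
|R\alpha'(R)|=\frac{2}{\pi\sqrt{2R}}\,\Big|\E\big[(Y-\tfrac12)e^{-Y}\big]\Big|
\le\sqrt2\,\alpha(2R)\le3L .
\]
Thus $R\alpha(R)$ is $5L$-Lipschitz on $[0,\infty)$. The last claim follows from
$|\alpha(R)-\alpha(S)|S\le|R\alpha(R)-S\alpha(S)|+\alpha(R)|R-S|$.
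\end{proof}

\begin{remark}\label{rem:wellposed}
The map $\bv\mapsto\alpha(\Ri(\bv))\Kb\bv$ is continuous, and by Lemma~\ref{lem:alpha} its derivative is bounded by $CL$ on $\R^d\setminus\{0\}$. So \eqref{eq:sde} has a unique global solution. The lemma also shows that $r\mapsto\alpha(\norm{r}_1)r$ is $9L$-Lipschitz in $\ell^1$, so \eqref{eq:ode} has a unique global solution when $R_t$ is read as $\norm{r(t)}_1$. By \eqref{eq:spectral} its initial values and source terms are nonnegative. Therefore $r_i(t)\ge0$ for all $t$, and $\norm{r(t)}_1=\sum_ir_i(t)$.
\end{remark}

We next use Mehler's formula \citep[Section~11.2]{odonnell}. Let $(W,Z)$ be jointly Gaussian with standard marginals and correlation $\rho\in[-1,1]$. If $f,g$ are square integrable for the Gaussian measure, with coefficients $\hat f_n,\hat g_n$ in the orthonormal Hermite basis, then
\begin{equation}\label{eq:mehler}
\E[f(W)g(Z)]=\sum_{n\ge0}\hat f_n\hat g_n\rho^n .
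\end{equation}
For the sign function, $\hat\sigma_0=\hat\sigma_2=0$, $\hat\sigma_1=\sqrt{2/\pi}$ and $\sum_n\hat\sigma_n^2=1$.

\begin{lemma}\label{lem:drift}
For every $\bv\in\R^d$,
\[
\E\big[\sigma(\x)\,\sigma(\inner{\x}{\bv}-\epsilon)\big]=\alpha(\Ri(\bv))\,\Kb\bv+\m{e}(\bv),
\]
where $\norm{\m{e}(\bv)}\le CL\norm{\Kb\bv}_\infty$ and $\norm{\bv}\,\norm{\m{e}(\bv)}\le CL\norm{\Kb\bv}_\infty^2$.
\end{lemma}

\begin{proof}
The expectation vanishes at $\bv=0$. Otherwise put $a=\sqrt{2\Ri(\bv)}$ and $\brho=\Kb\bv/a$. The standard Gaussians $W=x_i/\sqrt{\K_{ii}}$ and $Z=\inner{\x}{\bv}/a$ have correlation $\rho_i$. Averaging over $\epsilon$ and using $\E\sigma(W)=0$, we see that the $i$-th coordinate of the expectation is $\E[\sigma(W)F(aZ)]$.

Expand this by \eqref{eq:mehler}. The terms $n=0,2$ vanish. By \eqref{eq:F}, the term $n=1$ is $\varphi(\Ri(\bv))\rho_i=\alpha(\Ri(\bv))(\Kb\bv)_i$. Cauchy--Schwarz bounds the remaining terms:
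\[
|\m{e}(\bv)_i|\le|\rho_i|^3\,\norm{F(aZ)}_{L^2}\le2La|\rho_i|^3 .
\]
Since $\norm{\brho}\le\norm{\D^{-1}\K^{1/2}}\le\kappa$, we get $\norm{\m{e}(\bv)}\le2\kappa La\norm{\brho}_\infty^2$. Both claims now follow from $a\norm{\brho}_\infty=\norm{\Kb\bv}_\infty$, using $\norm{\brho}_\infty\le1$ for the first and $\norm{\bv}\le\sqrt\kappa\,a$ for the second.
\end{proof}

\subsection{Delocalization of the iterates}\label{app:deloc}

We treat the two processes together by writing each in the form
\begin{equation}\label{eq:V}
\V_t=\V_0-\int_0^{[t]}\eta_{[s]}\big(\alpha(\Ri(\V_s))\Kb\V_s+\m{e}_s\big)\dif s+\M_t .
\end{equation}
For \signHSGD, take $\V_t=\bTh_t-\bth_*$, $[t]=t$ and $\m{e}_s=0$, and let $\M$ be the Brownian integral in \eqref{eq:sde}. For this process, $\omega$ is to be read as $0$ in the rest of Appendix~\ref{app:main}.

For \signSGD, let $\bv_k=\bth_k-\bth_*$, and let $\mathcal F_k$ be generated by $\bv_0$ and $(\x_j,\epsilon_j)_{j\le k}$. Put
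\[
\m{g}_{k+1}=\sigma(\x_{k+1})\,\sigma(\inner{\x_{k+1}}{\bv_k}-\epsilon_{k+1}),
\qquad \bxi_{k+1}=\m{g}_{k+1}-\E[\m{g}_{k+1}\mid\mathcal F_k].
\]
Since $\epsilon$ has no atom at $0$, we have $\m{g}_{k+1}=\pm\sigma(\x_{k+1})$ almost surely. By \eqref{eq:update} and Lemma~\ref{lem:drift}, equation \eqref{eq:V} holds with
\[
\V_t=\bv_{\lfloor td\rfloor},\qquad [t]=\frac{\lfloor td\rfloor}{d},\qquad
\m{e}_s=\m{e}(\V_s),\qquad
\M_t=-\frac1d\sum_{k<\lfloor td\rfloor}\eta_{k/d}\,\bxi_{k+1}.
\]
The following estimate is proved in Appendix~\ref{app:mart}.

\begin{lemma}\label{lem:mart}
For either process and every fixed affine map $h:\R^d\to\R^d$,
\[
\tn{\textstyle\int_0^t\inner{h(\V_{s-})}{\mathrm{d}\M_s}}_p
\le C_p\,\tau\,d^{-1/2}\,\tn{\norm{h(\V_t)}}_p .
\]
\end{lemma}

From now on let $\Lambda=4\norm{\Kb}\le C$ and $\Hm=\Kb/\Lambda$, so that $\norm{\Hm}=1/4$.

\begin{lemma}\label{lem:deloc}
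For either process,
\[
\tn{\norm{\V_t}^2}_p\le C_pe^{C\tau},\qquad
\tn{\norm{\Kb\V_t}_\infty^2}_p\le C_pe^{C\tau}d^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $m=2p\ge4$, and consider the norm $N(\bv)=\sum_{n\ge0}\norm{\Hm^n\bv}_{\ell^m}$. It satisfies
\begin{equation}\label{eq:N}
N(\bv)\le2\norm{\bv},\qquad
\norm{\Kb\bv}_\infty\le N(\Kb\bv)\le\Lambda N(\bv),\qquad
\norm{\bv}\le d^{1/2-1/m}N(\bv).
\end{equation}
Lemma~\ref{lem:drift} therefore gives $N(\m{e}_s)\le2\norm{\m{e}_s}\le CL\,N(\V_s)$. Applying $N$ to \eqref{eq:V} and using $\alpha\le2L$,
\[
N(\V_t)\le N(\V_0+\M_t)+CL\emax\int_0^tN(\V_s)\dif s .
\]
By Gronwall's inequality, $\tn{N(\V_t)}_m\le e^{C\tau}\tn{N(\V_0+\M_t)}_m$.

We bound the right side one coordinate at a time. On the circle $|z|=2\norm{\Kb}$ we have $\norm{\m{R}(z)}\le1/\norm{\Kb}$, so Assumption~\ref{a:init} gives $\norm{\m{R}(z)_i\tp\V_0}_{L^m}\le C_pd^{-1/2}/\norm{\Kb}$. Cauchy's formula $\Hm^n=-\frac1{2\pi\mathrm{i}}\oint(z/\Lambda)^n\m{R}(z)\dif z$ and Minkowski's inequality then yield
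\[
\norm{(\Hm^n\V_0)_i}_{L^m}\le C_p2^{-n}d^{-1/2}.
\]
Lemma~\ref{lem:mart}, with $h$ constantly equal to the $i$-th row of $\Hm^n$, yields
\[
\tn{(\Hm^n\M_t)_i}_m\le C_p\tau4^{-n}d^{-1/2}.
\]
Sum the $m$-th powers over $i$, take $m$-th roots, and sum over $n$. This gives $\tn{N(\V_t)}_m\le C_pe^{C\tau}d^{1/m-1/2}$. Both claims follow from \eqref{eq:N} on squaring, because $2/m-1\le-1/2$.
\end{proof}

\subsection{Convergence to \signODE}\label{app:conv}

For a quadratic $q$, define
\begin{align*}
\Gen_q(\eta,\bv)&=-\eta\,\alpha(\Ri(\bv))\inner{\nabla q(\bv)}{\Kb\bv}
+\frac{\eta^2}{\pi d}\Tr(\Ks\nabla^2q),\\
\Err_t(q)&=q(\V_t)-q(\V_0)-\int_0^t\Gen_q(\eta_s,\V_s)\dif s .
\end{align*}

\begin{lemma}\label{lem:quad}
Let $q(\bv)=\frac12\bv\tp\m{A}\bv$ with $\m{A}$ symmetric. For either process,
\[
\tn{\Err_t(q)}_p\le C_pe^{C\tau}\norm{\m{A}}\big(d^{-1/2}+L\omega\big).
\]
\end{lemma}

\begin{proof}
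We may assume $\norm{\m{A}}=1$. Then $|q(\sigma(\x))|\le d/2$, and $\E q(\sigma(\x))=\Tr(\Ks\m{A})/\pi$. For \signSGD, since $q$ is even,
\[
q(\bv_{k+1})-q(\bv_k)=\inner{\m{A}\bv_k}{\bv_{k+1}-\bv_k}
+\frac{\eta_{k/d}^2}{d^2}\,q(\sigma(\x_{k+1})).
\]
Summing over $k$ and using \eqref{eq:V}, we obtain
\begin{align*}
\Err_t(q)={}&\int_0^t\inner{\m{A}\V_{s-}}{\mathrm{d}\M_s}
-\int_0^{[t]}\eta_{[s]}\inner{\m{A}\V_s}{\m{e}_s}\dif s\\
&+\sum_{k<\lfloor td\rfloor}\frac{\eta_{k/d}^2}{d^2}
\big(q(\sigma(\x_{k+1}))-\E q(\sigma(\x))\big)\\
&+\int_0^t\big(\Gen_q(\eta_{[s]}1_{s\le[t]},\V_s)-\Gen_q(\eta_s,\V_s)\big)\dif s .
\end{align*}
For \signHSGD, It\^o's formula gives the same identity with only the first term. We bound the four terms in turn.
\begin{enumerate}
\item By Lemma~\ref{lem:mart}, the first has $\tn{\cdot}_p$-norm at most $C_p\tau d^{-1/2}\tn{\norm{\V_t}}_p$.
\item By Lemma~\ref{lem:drift}, the second is at most $C\tau\sup_{s\le T}\norm{\Kb\V_s}_\infty^2$ in absolute value.
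\item The third is a martingale with at most $Td$ increments, each bounded by $\emax^2/d$. By \eqref{eq:rosenthal} below, its $\tn{\cdot}_p$-norm is at most $C_p\tau^2d^{-1/2}$.
\item On $[0,\emax]$, the map $\eta\mapsto\Gen_q(\eta,\bv)$ has Lipschitz constant at most $CL(\norm{\bv}^2+\tau)$. So the fourth is at most $C(\sup_{s\le T}\norm{\V_s}^2+\tau)(L\omega+\tau/d)$ in absolute value.
\end{enumerate}
Lemma~\ref{lem:deloc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
For $n\ge0$ put
\[
q_n(\bv)=\tfrac12\bv\tp\K\Hm^n\bv,\qquad
\mu_n(t)=\sum_i(\lambda_i/\Lambda)^n\,r_i(t).
\]
Thus $q_0=\Ri$ and $\mu_0(t)=R_t$. Since $r_i\ge0$, we have $0\le\mu_n\le4^{-n}\mu_0$. The matrix $\K\Hm^n=\Lambda^{-n}\K(\D^{-1}\K)^n$ is symmetric with norm at most $\kappa4^{-n}$, and $\inner{\nabla q_n(\bv)}{\Kb\bv}=2\Lambda q_{n+1}(\bv)$. By \eqref{eq:spectral} and \eqref{eq:ode},
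\[
\mu_n(0)=q_n(\V_0),\qquad
\frac{\mathrm{d}\mu_n}{\mathrm{d}t}=-2\Lambda\eta_t\,\alpha(\mu_0)\mu_{n+1}
+\frac{\eta_t^2}{\pi d}\Tr(\Ks\K\Hm^n).
\]
When we subtract this from the definition of $\Err_t(q_n)$, the trace terms cancel:
\[
q_n(\V_t)-\mu_n(t)=\Err_t(q_n)
-2\Lambda\int_0^t\eta_s\big[\alpha(q_0(\V_s))q_{n+1}(\V_s)-\alpha(\mu_0(s))\mu_{n+1}(s)\big]\dif s .
\]
By Lemma~\ref{lem:alpha}, the absolute value of the bracket is at most
\[
\alpha(q_0)|q_{n+1}-\mu_{n+1}|+|\alpha(q_0)-\alpha(\mu_0)|\,\mu_{n+1}
\le2L|q_{n+1}-\mu_{n+1}|+7L\,4^{-n-1}|q_0-\mu_0| .
\]
Let $\Delta_t=\sum_{n\ge0}|q_n(\V_t)-\mu_n(t)|$, which is almost surely bounded on $[0,T]$. Summing over $n$,
\[
\Delta_t\le\sum_{n\ge0}|\Err_t(q_n)|+10\Lambda L\emax\int_0^t\Delta_s\dif s .
\]
Gronwall's inequality and Lemma~\ref{lem:quad} now give
\[
\tn{\Ri(\V_t)-R_t}_p\le\tn{\Delta_t}_p
\le e^{C\tau}\sum_{n\ge0}\tn{\Err_t(q_n)}_p
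\le C_pe^{C\tau}\big(d^{-1/2}+L\omega\big).
\]
For the two choices of $\V$, these are the two bounds of Theorem~\ref{thm:two}. Theorem~\ref{thm:one} follows by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Let $X$ be the larger of the two suprema. Since $L\omega\le\beta\tau d^{-1/6}$, the theorems give $(\E X^p)^{1/p}\le C_p(1+\beta)e^{C\tau}d^{-1/6}$ for $p\ge2$, and hence for all $p>0$ by Jensen's inequality. With this same $C$, Markov's inequality and $T\norm{\K}\ge1/\kappa$ give
\[
\prob\big(X>Td^{\delta-1/2}\norm{\K}e^{C\tau}\big)\le C_p(1+\beta)^pd^{p(1/3-\delta)}.
\]
If $\omega=0$, the same computation applies with $d^{-1/2}$ in place of $(1+\beta)d^{-1/6}$.
\end{proof}

\subsection{The martingale estimate}\label{app:mart}

We use two classical inequalities, for $p\ge2$. The first is the Burkholder--Rosenthal inequality \citep[Theorem~21.1]{burkholder}: real martingale differences $X_1,\dots,X_n$ satisfy
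\begin{equation}\label{eq:rosenthal}
\Big\|\max_{j\le n}\Big|\sum_{k\le j}X_k\Big|\Big\|_{L^p}
\le C_p\Big\|\Big(\sum_{k\le n}\E[X_k^2\mid\mathcal F_{k-1}]\Big)^{1/2}\Big\|_{L^p}
+C_p\Big\|\max_{k\le n}|X_k|\Big\|_{L^p}.
\end{equation}
The second is the Burkholder--Davis--Gundy inequality \citep[Theorem~3.3.28]{ks}: a continuous local martingale $X$ with $X_0=0$ satisfies $\tn{X_t}_p\le C_p\norm{\langle X\rangle_T^{1/2}}_{L^p}$.

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
The correlation matrix $\m{P}=\D^{-1}\K\D^{-1}$ has unit diagonal and satisfies $0\preceq\m{P}\preceq\kappa^2\m{I}$. Entrywise products of positive semidefinite matrices are positive semidefinite, so
\[
\kappa^2\m{I}-\m{P}^{\circ n}=(\kappa^2\m{I}-\m{P})\circ\m{P}^{\circ(n-1)}\succeq0
\qquad(n\ge1).
\]
By \eqref{eq:mehler},
\begin{equation}\label{eq:Ks}
\tfrac2\pi\Ks=\sum_{n\ge1}\hat\sigma_n^2\,\m{P}^{\circ n}\preceq\kappa^2\m{I}.
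\end{equation}

Let $h^*=\sup_{t\le T}\norm{h(\V_t)}$, which we may assume lies in $L^p$. For \signHSGD, the quadratic variation of the integral at time $T$ is at most $\kappa^2\emax^2T(h^*)^2/d$ by \eqref{eq:Ks}, and the Burkholder--Davis--Gundy inequality gives the claim.

For \signSGD, the increments of the integral are $-\eta_{k/d}\inner{h(\bv_k)}{\bxi_{k+1}}/d$. We have
\[
\E[\bxi_{k+1}\bxi_{k+1}\tp\mid\mathcal F_k]
\preceq\E[\m{g}_{k+1}\m{g}_{k+1}\tp\mid\mathcal F_k]=\tfrac2\pi\Ks,
\qquad\norm{\bxi_{k+1}}\le2\sqrt d .
\]
So the conditional variances sum to at most $\kappa^2\emax^2T(h^*)^2/d$, and each increment is bounded by $2\emax h^*/\sqrt d$. The claim follows from \eqref{eq:rosenthal}.
\end{proof}

\section{Other quadratic statistics}\label{app:quad}

For a quadratic $q$, let $\norm{q}=\norm{\nabla^2q}+\norm{\nabla q(0)}$. Put $\zeta=d^{-1/2}+L\omega$.

\begin{theorem}\label{thm:quad}
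Under Assumptions~\ref{a:data}--\ref{a:init}, for every quadratic $q$ and all $p\ge2$ and $T\ge1$,
\[
\tn{q(\bth_{\lfloor td\rfloor}-\bth_*)-q(\bTh_t-\bth_*)}_p\le C_pe^{C\tau}\norm{q}\sqrt\zeta .
\]
\end{theorem}

When $\omega=0$ the error is of order $d^{-1/4}$. Markov's inequality then gives the bound in Theorem~5 of \citet{xiao}, with the norm of the quadratic taken in the centered variable, as in their Lemma~7.

\begin{proof}
Since $L\omega\le\tau$, we have $\zeta\le e^\tau\sqrt\zeta$. First let $f(\bv)=\inner{\m{a}}{\bv}$ with $\norm{\m{a}}=1$. By \eqref{eq:V} and Lemma~\ref{lem:drift},
\[
|\Err_t(f)|\le|\inner{\m{a}}{\M_t}|+C\tau\sup_{s\le T}\norm{\Kb\V_s}_\infty
+C(L\omega+\tau/d)\sup_{s\le T}\norm{\V_s}.
\]
The map $f\mapsto\Err_t(f)$ is linear and vanishes on constants. Lemmas~\ref{lem:mart}--\ref{lem:quad} therefore show that, for both processes and every quadratic $f$,
\begin{equation}\label{eq:errgeneral}
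\tn{\Err_t(f)}_p\le C_pe^{C\tau}\norm{f}\sqrt\zeta .
\end{equation}

Assume $\norm{q}=1$, and define $f_0=q$ and $f_{n+1}(\bv)=\inner{\nabla f_n(\bv)}{\Hm\bv}$. Then $\norm{f_n}\le2^{-n}$, and $|f_n|\le C2^{-n}(\Ri+\sqrt{\Ri})$ for $n\ge1$. Lemma~\ref{lem:alpha} gives $|\alpha(R)-\alpha(S)|^2S\le14L^2|R-S|$, and so
\[
|\alpha(R)-\alpha(S)|\,(S+\sqrt S)\le7L\big(|R-S|+\sqrt{|R-S|}\big).
\]
Let $\V,\V'$ be the two processes and $\Err,\Err'$ their errors. Put $\Gamma=\sup_{t\le T}|\Ri(\V_t)-\Ri(\V'_t)|$ and $\Delta_t=\sum_n|f_n(\V_t)-f_n(\V'_t)|$. Subtract the definitions of $\Err_t(f_n)$ and $\Err'_t(f_n)$, in which the trace terms agree, and sum over $n$. The bounds above give
\[
\Delta_t\le\sum_{n\ge0}\big(|\Err_t(f_n)|+|\Err'_t(f_n)|\big)
+C\tau\big(\Gamma+\sqrt\Gamma\big)+CL\emax\int_0^t\Delta_s\dif s .
\]
The result follows from Gronwall's inequality, \eqref{eq:errgeneral} and Theorem~\ref{thm:one}.
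\end{proof}

\section{Continuity of the schedule does not give a rate}\label{app:counter}

Take $\K=\m{I}$, $\epsilon\sim N(0,1)$ and $\bth_0=\bth_*$. For $j\ge1$ let $d_j=(j+1)!$ and
\[
\eta(t)=\frac1j\sin^2(\pi d_jt)\qquad\text{for }t\in I_j=\Big[\frac1{j+1},\frac1j\Big],
\]
with $\eta=0$ elsewhere. This function vanishes at the endpoints of each $I_j$ and tends to $0$ at the origin. It is therefore bounded and continuous, and all five assumptions of \citet{xiao} hold.

Let $d=d_j$. Since $d_j$ divides $d_l$ for $l\ge j$, we have $\eta(k/d)=0$ whenever $k/d\le1/j$. So \signSGD has not moved by time $1/j$, and its risk there is $0$.

On the other hand, $\alpha(R)=2/(\pi\sqrt{2R+1})\le1$ for $R>0$, and $\Ks=\frac\pi2\m{I}$. Summing \eqref{eq:ode} over $i$ gives $\mathrm{d}R_t/\mathrm{d}t\ge-2R_t+\eta_t^2/2$, and hence
\[
R_{1/j}\ge\frac{e^{-2}}{2}\int_{I_j}\eta_t^2\dif t=\frac{3e^{-2}}{16\,j^3(j+1)} .
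\]
This decays more slowly than any negative power of $d_j$. By the second bound in Theorem~\ref{thm:two}, we also have $\Ri(\bTh_{1/j})\ge R_{1/j}/2$ with probability tending to one. Thus, for fixed $T\ge1$ and $\delta<1/2$, both suprema in Corollary~\ref{cor:original} exceed any fixed multiple of $d^{\delta-1/2}$ with probability tending to one along $d=d_j$. The term in $\omega$ therefore cannot be dropped from Theorems~\ref{thm:one} and~\ref{thm:two}.

\end{document}
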